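# A telescoping proof of convergence for Benson's sum of ratios algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a short proof that Benson's two branch and bound algorithms for the nonlinear sum of ratios problem converge. As in the original setting, the numerators are concave, the denominators are convex, and both lie between known positive bounds on a compact, convex feasible set. After the first iteration, the optimality gap is at most a constant times the length of the shorter piece produced by the current cut. These lengths telescope along any branch of the search tree, so the gaps along the branch have a finite sum. The argument treats bisection and ω-subdivision together, and it uses no convergent subsequences, limit rectangles or exhaustiveness theorem. For either algorithm with $p$ ratios, the same inequality shows that $O(\epsilon^{-p})$ iterations suffice to reach a gap of $\epsilon$, with a constant depending on $p$, the given bounds and the bisection ratio.

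**Key words:** Sum of ratios problem; Global optimization; Concave envelope; Branch and bound; ω-subdivision

## 1. Introduction

The subject of this article is the problem

$$
\text{(P)}\qquad v=\max_{x\in X}\ h(x),\qquad h(x)=\sum_{i=1}^p\frac{n_i(x)}{d_i(x)} .
$$

Throughout, $X\subseteq\mathbb R^n$ is compact and convex, each $n_i:\mathbb R^n\to\mathbb R$ is concave, and each $d_i:\mathbb R^n\to\mathbb R$ is convex. Constants $0<l_i\le u_i$ and $0<L_i\le U_i$ are given, with $L_i<U_i$ for some $i$, such that

$$
l_i\le n_i(x)\le u_i,\qquad L_i\le d_i(x)\le U_i\qquad (x\in X,\ i=1,\dots,p).
$$

If $X$ is empty, then $v=-\infty$.

Building on Kuno's work on the linear case [7], Benson [2] proposed two branch and bound algorithms for problem (P). Both overestimate each ratio by its concave envelope on a rectangle, and both branch only on denominators. One uses bisection of ratio $\alpha$, and the other uses ω-subdivision. The main result of [2] is that they converge. For bisection (Theorem 3 and Corollary 2 of [2]), the proof applies a subdivision lemma of Tuy [13] repeatedly, forms a limit rectangle, extracts a convergent subsequence of relaxed solutions, and passes to the limit in the envelopes. For ω-subdivision, the result is stated and its proof is omitted.

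Two general arguments are customary for algorithms of this kind. The shorter one bounds the relaxation error by a multiple of the diameter of the partition set and then appeals to the exhaustiveness of bisection; see [5], and [6, 15] for later instances. It does not cover ω-subdivision, which has no built-in guarantee that diameters shrink. The other, which goes back to Falk and Soland [4] and is developed in [13], shows by compactness that a subsequence of cut points approaches an endpoint of a limit interval, where the envelope is exact.

The proof below replaces both arguments by a quantitative form of the second idea. A large gap forces a cut that removes a proportionate length from *both* children, and a branch has only a finite length to lose. The argument consists of Lemma 1 and Theorem 3, each proved in a few lines. Its conclusion is stronger than that of [2], since the gaps along a branch are summable and not merely small along a subsequence. To our knowledge this telescoping argument has not been given for these algorithms.

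The envelope formula is not new. Its affine pieces come from product inequalities of McCormick type [1, 9], and envelopes and estimators of a ratio are studied in [3, 10, 12, 14]. Our proof of the formula is a shortened form of the one in [2], from which we take the product inequality and the two triangles. Keeping the product as an identity also gives the error estimate that we need. Counting iterations by volume, as in Section 5, is a familiar device for bisection (see, e.g., [15]), and iteration bounds for adaptive cuts in related problems appear in [8, 11]. No result from these works is assumed.

Section 2 treats the reformulation and the envelope. Section 3 states the prototype algorithm. Section 4 describes the two implementations and proves that they converge. Section 5 bounds the number of iterations, and Section 6 concludes.

## 2. Preliminaries

Let $H=\prod_{i=1}^p\bigl([l_i,u_i]\times[L_i,U_i]\bigr)$, where the $i$th factor has coordinates $(t_i,s_i)$. For a rectangle $B\subseteq H$, let

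$$
Z(B)=\{(x,t,s)\mid x\in X,\ (t,s)\in B,\ t_i\le n_i(x),\ s_i\ge d_i(x),\ i=1,\dots,p\}.
$$

This set is compact and convex. The algorithms are applied to the problem

$$
(\mathrm P_H)\qquad \max_{(x,t,s)\in Z(H)} g(x,t,s),\qquad g(x,t,s)=\sum_{i=1}^p\frac{t_i}{s_i}.
$$

**THEOREM 1.** *Problem $(\mathrm P_H)$ has optimal value $v$. Its optimal solutions are exactly the points $(x,n(x),d(x))$ with $x$ optimal for problem (P).*

*Proof.* On $Z(H)$ we have $0<t_i\le n_i(x)$ and $s_i\ge d_i(x)>0$. Hence $g(x,t,s)\le h(x)$, with equality exactly when $t=n(x)$ and $s=d(x)$. Moreover, $(x,n(x),d(x))\in Z(H)$ for every $x\in X$. □

**DEFINITION 1.** The *concave envelope* $f^R$ of a function $f$ on a rectangle $R$ is the least concave function on $R$ that majorizes $f$. The *convex envelope* is the greatest convex function on $R$ that minorizes $f$.

**THEOREM 2.** *Let $f(t,s)=t/s$ and $R=[l,u]\times[L,U]$, where $l\le u$ and $L\le U$.*

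(i) *If $l,L>0$ or $u,U<0$, then $f^R=\min\{a,b\}$, where*

$$
a(t,s)=\frac tL-\frac{ls}{LU}+\frac lU,\qquad b(t,s)=\frac tU-\frac{us}{LU}+\frac uL .
$$

(ii) *If $u<0<L$ or $U<0<l$, then the convex envelope of $f$ on $R$ is*

$$
\max\Bigl\{\frac tL-\frac{us}{LU}+\frac uU,\ \ \frac tU-\frac{ls}{LU}+\frac lL\Bigr\}.
$$

*Proof.* (i) Multiplying out verifies that

$$
a-f=\Bigl(\frac sL-1\Bigr)\Bigl(\frac ts-\frac lU\Bigr),\qquad
b-f=\Bigl(1-\frac sU\Bigr)\Bigl(\frac uL-\frac ts\Bigr). \tag{1}
$$

On $R$, all four factors are nonnegative if $l,L>0$, and all four are nonpositive if $u,U<0$. Thus the concave function $\min\{a,b\}$ majorizes $f$.

By (1), $a=f$ at $(l,L),(u,L),(l,U)$, and $b=f$ at $(u,U),(u,L),(l,U)$. A concave majorant of $f$ is therefore at least $a$ on the triangle spanned by the first three points, and at least $b$ on the triangle spanned by the second three. These possibly degenerate triangles cover $R$, so the majorant is at least $\min\{a,b\}$.

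(ii) Apply (i) to $[-u,-l]\times[L,U]$ and use $f(t,s)=-f(-t,s)$. □

**COROLLARY 1.** *If $l,L>0$, then for all $(t,s)\in R$,*

$$
0\le f^R(t,s)-f(t,s)\le \frac{u}{L^2}\,\min\{s-L,\ U-s\}. \tag{2}
$$

*Proof.* In (1), the first factors are at most $(s-L)/L$ and $(U-s)/L$, respectively. Both second factors are at most $u/L$. □

## 3. Prototype Algorithm

The prototype of [2] requires a bounding process and a branching process. The bounding process assigns to a rectangle $B$ an upper bound $UB(B)$ for $g$ on $Z(B)$, equal to $-\infty$ if $Z(B)=\emptyset$. When $Z(B)\neq\emptyset$, it also supplies a point $\omega(B)\in Z(B)$. The branching process cuts a rectangle into two *children* whose union is that rectangle. We regard the generated rectangles as the nodes of a binary tree with root $H$.

### 3.1. PROTOTYPE ALGORITHM

**Step 0 (Initialization).** Begin with the list $\{H\}$ and apply the bounding process to $H$. Take the best available feasible point as the *incumbent*, and let $v^1$ be its value, or $-\infty$ if there is none. Set $k=1$.

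**Step 1 (Screening).** Discard every listed rectangle $B$ with $UB(B)\le v^k$. Stop if the list is now empty.

**Step 2 (Branching).** Choose a listed rectangle $H^k$ with the largest upper bound, and replace it by its two children.

**Step 3 (Updating).** Obtain $UB(B)$ and, where defined, $\omega(B)$ for each listed rectangle $B$. The new incumbent is the best of these points and the old incumbent. Let $v^{k+1}$ be its value, increase $k$ by one, and return to Step 1.

In [2], $v^1$ may also be a finite lower bound for $v$ when no feasible point is known. This choice does not affect the rectangles or points generated by a run that gets past the first screening.

**DEFINITION 2.** The algorithm is *convergent* if every run either stops or satisfies $v^k\to v$.

**PROPOSITION 1.** *If the algorithm stops at iteration $k$, then $v^k=v$. If it makes a cut at iteration $k\ge2$, then*

$$
g(\omega(H^k))\le v^k\le v\le UB(H^k). \tag{3}
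$$

*If it is infinite and $v^k\to v$, then every accumulation point of the incumbents is optimal for problem $(\mathrm P_H)$.*

*Proof.* The values $v^k$ are nondecreasing and at most $v$. After screening, the listed and discarded rectangles together cover $H$. If $B$ has been discarded, then $g\le v^k$ on $Z(B)$. If $B$ is listed, then $g\le UB(H^k)$ on $Z(B)$, and $v^k<UB(H^k)$. This proves the first assertion and the last inequality in (3). The first inequality in (3) comes from Step 3 of the preceding iteration. The final assertion holds because $Z(H)$ is closed and $g$ is continuous. □

## 4. Two Implementations

### 4.1. THE UPPER BOUNDING PROCESS

Only denominator intervals will be cut, so every generated rectangle has the form

$$
B=B_1\times\dots\times B_p,\qquad B_i=[l_i,u_i]\times[L_i^B,U_i^B].
$$

When $Z(B)\ne\emptyset$, let

$$
UB(B)=\max_{(x,t,s)\in Z(B)}\ \sum_{i=1}^p f^{B_i}(t_i,s_i),
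$$

and let $\omega(B)=(\hat x,\hat t,\hat s)$ be any maximizer. The errors at this point are

$$
e_i=f^{B_i}(\hat t_i,\hat s_i)-\hat t_i/\hat s_i,\qquad i=1,\dots,p,
$$

and their sum is $UB(B)-g(\omega(B))$.

### 4.2. TWO BRANCHING PROCESSES

Each process chooses an index $j$ and cuts $[L_j^B,U_j^B]$ into two pieces, leaving all other intervals unchanged. Ties may be broken arbitrarily.

#### 4.2.1. *Bisection of Ratio α*

Fix $\alpha\in(0,\tfrac12]$. Choose $j$ to maximize $U_j^B-L_j^B$, and cut so that the shorter piece has length $\alpha(U_j^B-L_j^B)$. This rule gives the *Bisection Algorithm*.

#### 4.2.2. *The ω-Subdivision Rule*

Choose $j$ to maximize $e_j$, and cut at $\hat s_j$. This rule gives the *Omega Algorithm*.

### 4.3. TWO ALGORITHMS AND CONVERGENCE

For an iteration $k$ at which a cut is made, let $m_k$ be the length of the shorter piece, and let

$$
\gamma_k=UB(H^k)-v^k>0
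$$

be the *gap*. Put

$$
C=\max_i\frac{u_i}{L_i^2},\qquad K=\frac{pC}{2\alpha},\qquad W(B)=\sum_{i=1}^p\bigl(U_i^B-L_i^B\bigr),
$$

where $\alpha$ is read as $\tfrac12$ for the Omega Algorithm.

**LEMMA 1.** *In either algorithm, $\gamma_k\le Km_k$ whenever a cut is made at an iteration $k\ge2$.*

*Proof.* Let $B=H^k$. By (3) and (2),

$$
\gamma_k\le\sum_{i=1}^p e_i,\qquad e_i\le C\min\{\hat s_i-L_i^B,\ U_i^B-\hat s_i\}.
$$

Under ω-subdivision, $e_i\le e_j\le Cm_k$ for all $i$. Under bisection, $e_i\le C(U_i^B-L_i^B)/2\le C(U_j^B-L_j^B)/2=Cm_k/(2\alpha)$ for all $i$. Now sum over $i$. □

**THEOREM 3.** *In either algorithm, let $2\le k_1<k_2<\cdots$ be a finite or infinite sequence of iterations at which cuts are made, such that each $H^{k_{q+1}}$ lies in a child of $H^{k_q}$. Then*

$$
\sum_q\gamma_{k_q}\le K\,W(H).
$$

*Proof.* Both children $B$ of $H^k$ satisfy $0\le W(B)\le W(H^k)-m_k$. The lengths therefore telescope, giving $\sum_q m_{k_q}\le W(H)$. Apply Lemma 1. □

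We next note that the gaps are monotone. The restriction of an envelope to a subrectangle is a concave majorant there, so the upper bound of a child is at most that of its parent. By Step 2, $UB(H^k)$ is then nonincreasing. Since $v^k$ is nondecreasing,

$$
\gamma_2\ge\gamma_3\ge\cdots. \tag{4}
$$

**COROLLARY 2.** *The Bisection and Omega Algorithms are convergent. In an infinite run of either one, $v^k\to v$ and $UB(H^k)\to v$, and every accumulation point $(\bar x,\bar t,\bar s)$ of the incumbents gives a global optimal solution $\bar x$ of problem (P).*

*Proof.* A binary tree has finitely many nodes at each depth. Hence, in an infinite run, for every $D\ge1$ some $H^k$ has depth at least $D$. Apply Theorem 3 to the path from $H$ to $H^k$, omitting $H$. By (4), this gives $D\gamma_k\le KW(H)$. Since $D$ is arbitrary and the gaps are nonincreasing, $\gamma_k\to0$. The assertions now follow from Proposition 1 and Theorem 1. □

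Theorem 3 of [2] asserts that, for a nested sequence of rectangles in an infinite run of the Bisection Algorithm, the upper bound minus the incumbent value tends to zero along some subsequence. Corollary 2 above gives this limit along the whole run. It thus contains Theorem 3 and Corollary 2 of [2], together with their counterparts for the Omega Algorithm.

## 5. Computational Issues

In practice the search is ended once $\gamma_k\le\epsilon$ for a given $\epsilon>0$. By (3) and the proof of Theorem 1, the $x$-component $\bar x^k$ of the incumbent then satisfies $h(\bar x^k)\ge v^k\ge v-\epsilon$. Lemma 1 also tells us how soon this happens. The following bound is not needed for Section 4.

**THEOREM 4.** *Let $\epsilon>0$ and*

$$
N=2\prod_{i=1}^p\max\Bigl\{1,\ \frac{K(U_i-L_i)}{\epsilon}\Bigr\}.
$$

*If either algorithm makes a cut at an iteration $k\ge N$, then $\gamma_k\le\epsilon$.*

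*Proof.* Suppose that $k\ge2$ and $\gamma_k>\epsilon$, and put $\delta=\epsilon/K$. Give each rectangle the weight

$$
\mu(B)=\prod_{i=1}^p\max\{1,\ (U_i^B-L_i^B)/\delta\}\ \ge\ 1.
$$

The two children of $H$ have total weight at most $2\mu(H)=N$. By (4) and Lemma 1, each cut at iterations $2,\dots,k$ leaves two pieces longer than $\delta$, so the weights of the children add up to the weight of the parent. After $k$ cuts there are $k+1$ uncut rectangles, counting those discarded. Their total weight is at most $N$, so $k+1\le N$. □

## 6. Concluding Remarks

The convergence of both algorithms rests on the inequality $\gamma_k\le Km_k$ of Lemma 1. The identities (1) bound the envelope error by a multiple of the distance from the denominator to the nearer end of its interval. Each branching rule then removes from both children a length proportional to the error. The numerator intervals never need to be cut because they enter (2) only through a constant. Theorem 3 and Corollary 2, and Theorem 4 as well, remain valid for any other rule that cuts denominator intervals and satisfies Lemma 1 with some constant $K$.
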